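\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Limits of spectral dimensionality reduction for HMMs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Foster, Rodu and Ungar showed that, given a suitable embedding of the vocabulary, the trigram statistics of an $m$ state Hidden Markov Model (HMM) reduce to an $m\times m\times m$ tensor. Estimating this tensor by averaging takes about $m^3$ triples, while exhaustive search needs only about $m^2$. We show how far the exponent $3$ can be lowered. At constant accuracy, a convex program learns the trigram probabilities from about $m^{5/2}$ triples, with no condition on singular values. This holds for any vocabulary when the tensor has bounded norm, which can be checked from data, and for every HMM on $m$ words. Conversely, every estimator of degree $D$ in the data needs $\Omega(m^{5/2+1/(2D)}/(D\epsilon)^2)$ triples to reach root mean square error $\epsilon$, even for constant $\epsilon$. For polynomially small $\epsilon$, the tensor PCA conjecture implies that no polynomial time method beats the exponent $5/2$, even if it is told the unigram and bigram probabilities.
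\end{abstract}

\section{Introduction}

In language modeling, an HMM usually has far more words $v$ than hidden states $m$. The spectral method of \citet{hsu} learns such a model from triples of consecutive words by estimating a tensor with $vm^2$ entries. \citet{fru} noticed that the middle word can be projected just like its two neighbors. Once the projection is known, only $m^3$ entries remain, and the vocabulary drops out of the estimation problem.

This leaves a factor of $m$ unexplained, since an HMM with a known projection has only about $2m^2$ parameters. One might hope for a second reduction, from $m^3$ to $m^2$, as cheap to compute as the first. We show that a factor of $\sqrt m$ can be saved in polynomial time, and that the remaining factor of $\sqrt m$ meets a computational barrier.

\subsection{HMM set-up and notation}

The HMM has an $m\times m$ transition matrix $T$, a $v\times m$ emission matrix $O$, and initial distribution $\pi$, with $m\ge2$. As in \citet{fru}, we are given a $v\times m$ matrix $U$ of rank $m$ with $\range(O)\subset\range(U)$. We observe $N$ independent copies $z^{(1)},\ldots,z^{(N)}$ of the triple $z=(x_1,x_2,x_3)$, whose law we call $P$.

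We write $\delta_x$ for a coordinate vector, $\|\cdot\|_F$ for the Frobenius norm, and $\|P-Q\|_1=\sum_z|P(z)-Q(z)|$. Unmarked norms of matrices are operator norms. The letters $c$ and $C$ stand for positive absolute constants, which may change from line to line.

\subsection{The reduced tensor}

We use the likelihood ratio form of the reduction \citep[Section 3.1]{fru}, in whitened coordinates. For a positive probability vector $w$ on the words, put
\[
G_w=U^\top\diag(w)^{-1}U,\qquad y(x)=G_w^{-1/2}U^\top\delta_x/w_x ,
\]
so that $\sum_xw_x\,y(x)y(x)^\top=I$. Call $w$ \emph{balanced} if $\|y(x)\|^2\le2m$ for all $x$.

\begin{lemma}\label{lem:weights}
For every positive probability vector $p$ there is a balanced $w\ge p/2$, given by a convex minimization.
\end{lemma}

This is a variant of the change of density of \citet{lewis}, and is proved in the appendix. A natural choice of $p$ is the vector of word frequencies. From now on a balanced $w$ is fixed. With $y_i=y(x_i)$ and $\Phi(z)=y_1\otimes y_2\otimes y_3$, the three moments of the reduced model are
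\[
\mu=E(y_1),\qquad \Sigma=E(y_2y_1^\top),\qquad K=E\,\Phi(z),
\]
and $\sigma_m$ is the smallest singular value of $\Sigma$.

Let $\nu=w\otimes w\otimes w$, and for a tensor $X$ let $\lambda_X(z)=\ip{X}{\Phi(z)}$. The coordinates of $\Phi$ are orthonormal in $L^2(\nu)$, so $X\mapsto\lambda_X$ is an isometry. Since $P\in\range(U)^{\otimes3}$, the likelihood ratio $\lambda=P/\nu$ lies in its image, and taking inner products with $\Phi$ gives $\lambda=\lambda_K$. Also $\|\Phi(z)\|_F^2\le8m^3$. The sample average $\widehat K$ of $\Phi$ therefore satisfies
\begin{equation}\label{eq:plugin}
E\|\nu\lambda_{\widehat K}-P\|_1^2\le E\|\widehat K-K\|_F^2\le 8m^3/N .
\end{equation}

By the \emph{square case} we mean $v=m$, $U=I$ and $w$ uniform. There $y(x)=\sqrt m\,\delta_x$, $K=m^{3/2}P$ and $\lambda=m^3P$. A class based model, in which the columns of $U$ are distributions with disjoint supports, reduces to the square case on replacing each word by its class.

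\subsection{Comparison to Foster et al.}

Equation (\ref{eq:plugin}) says that the tensor of \citet{fru} gives the trigram probabilities from $O(m^3/\epsilon^2)$ triples.\footnote{We use their tensor but not their Theorem 1, whose proof carries termwise relative error bounds through a sum with terms of both signs.} We add to this in three ways:
\begin{enumerate}
\item We prove that $m^3/\epsilon^2$ is optimal among averages, and that estimators of degree $m^{o(1)}$ cannot lower the exponent below $5/2$.
\item We reach the exponent $5/2$ in polynomial time at constant accuracy, without any assumption on $\sigma_m$.
\item We show that, at polynomially small $\epsilon$, any polynomial time method with a smaller exponent would refute the tensor PCA conjecture. This applies to relative error too, since relative accuracy implies L1 accuracy.
\end{enumerate}
Our upper bound is narrower than their method in one respect. It concerns triples, and makes no claim about the probabilities of longer sequences.

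\section{Theorems}

\begin{definition}
An estimator has \emph{degree $D$} if it is a sum of functions, each depending on at most $D$ of the $N$ triples.
\end{definition}

This includes all polynomials of degree $D$ in the unigram, bigram and trigram counts. The estimator $\widehat K$ has degree one.

\begin{definition}
Let $\chi=\|K\|_F^2=E\lambda(z)\ge1$. Let $\mathcal F_m$ be the set of stationary $m$ state HMMs in the square case with $\sigma_m>0$ and $\max_z\lambda(z)\le50\log m$.
\end{definition}

The quantity $\chi-1$ is the chi-square divergence of $P$ from $\nu$. The bound on $\lambda$ in $\mathcal F_m$ makes Frobenius error and L1 error comparable.

\begin{theorem}\label{thm:lower}
Let $m$ exceed an absolute constant, let $0<\epsilon\le1/160$, and let $D\ge1$. If an estimator $\widetilde K$ of degree $D$ satisfies $E\|\widetilde K-K\|_F^2\le\epsilon^2$ for every HMM in $\mathcal F_m$, then
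\[
N\ \ge\ c\,\frac{m^{5/2+1/(2D)}}{D^2\epsilon^2}.
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $0<\epsilon\le1$. In each of the following cases, a convex program solvable in time polynomial in $v$ and $N$ returns a probability distribution $\widehat P$ with $E\|\widehat P-P\|_1^2\le\epsilon^2$.
\begin{enumerate}
\item[(a)] The vocabulary and $U$ are arbitrary, a bound $\bar\chi\ge\chi$ is known, and $N\ge C\bar\chi\,m^{5/2}\log^6m/\epsilon^4$.
\item[(b)] We are in the square case, the HMM is arbitrary, and $N\ge Cm^{5/2}\log^9m/\epsilon^4$.
\end{enumerate}
\end{theorem}

We first put these bounds side by side, for one class of models and one loss.

\begin{corollary}\label{cor:three}
Fix $\epsilon\le1/160$. The number of triples needed to achieve $E\|\widetilde K-K\|_F^2\le\epsilon^2$ on $\mathcal F_m$ is
\begin{enumerate}
\item[(i)] $\Theta(m^3)$ for estimators of degree one;
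\item[(ii)] at least $m^{5/2-o(1)}$ for degree $m^{o(1)}$, and at most $m^{5/2}\log^{O(1)}m$ in polynomial time;
\item[(iii)] at most $m^2\log^{O(1)}m$ with unlimited computation.
\end{enumerate}
\end{corollary}

{\bf Proof of Corollary \ref{cor:three}:}
Part (i) and the lower bound in (ii) follow from Theorem \ref{thm:lower} and (\ref{eq:plugin}). Given any $\widehat P$, clip $m^3\widehat P$ to $[0,50\log m]$ and call the result $\lambda_{\widetilde K}$. Then $\|\widetilde K-K\|_F^2\le50\log m\,\|\widehat P-P\|_1$, so Theorem \ref{thm:upper} completes (ii).

For (iii), the vector $\pi$ and the columns of $T$ and $O$ are $2m+1$ probability vectors, each in a known space of dimension $m$. Each can be rounded to an L1 $\epsilon'$-net of at most $(3/\epsilon')^m$ probability vectors, and this moves $P$ by at most $6\epsilon'$. Minimum distance selection among $M$ laws has expected L1 error at most three times that of the best one, plus $C\sqrt{\log M/N}$ \citep[Chapters 6--7]{dl}. Take $\epsilon'=c\epsilon^2/\log m$ and clip as before.
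\hfill$\Box$

\subsection{Proof of the lower bound}

The idea is to hide about $m$ rank one terms in $P$, each too weak to be found on its own. Nonnegativity is the obstacle. If each term $\theta\,a\otimes b\otimes c$, with $\pm1$ vectors, is emitted by its own states, it uses up probability $\theta$. So $\theta\le1/m$, and $m$ random terms have total size only $m^{-1/2}$. We instead use small boxes which together cover a constant fraction of all triples. Such boxes show up in the pair statistics, but $O(m)$ further states can erase the pair statistics exactly.

Let $q=\lfloor(m/12)^{1/3}\rfloor$ and $d=q^3$, so that $12d\le m\le13d$. Arrange an alphabet $\mathcal A$ of $d$ letters in $q^2$ rows of length $q$. In this subsection, densities, inner products and norms on $\mathcal A^3$ refer to the uniform probability measure.

A \emph{box} is a product $A_1\times A_2\times A_3$ in which each $A_i$ contains exactly one letter from each row. Write $\alpha_i(z)=1\{z_i\in A_i\}$ and $a_i=\alpha_i-1/q$, and attach to the box the function $S=a_1a_2a_3$. Then
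\[
|S|\le1,\qquad \ip S1=0,\qquad \|S\|^2=\frac{(1-1/q)^3}{d}\in\Big[\frac1{2d},\frac1d\Big].
\]
For a uniformly random box, $ES(z)=0$ at every $z$.

Call a list of at most $d$ boxes, indexed by $s$, \emph{$k$-thin} if everywhere on $\mathcal A^3$
\[
\sum_s\alpha_i^s\alpha_{i+1}^s\le kq\quad(i\in\mathbb Z_3),\qquad
\sum_s\alpha_1^s\alpha_2^s\alpha_3^s\le \frac k3\log d .
\]
For $d$ independent random boxes these sums are binomial, with means $q$ and $1$. So the random list fails to be $2$-thin with probability at most
\begin{equation}\label{eq:thin}
3d^2e^{-q/3}+d^3/\lceil\tfrac23\log d\rceil!=o(1/d).
\end{equation}

\begin{lemma}\label{lem:boxes}
For a $3$-thin list and $0\le\eta\le1/20$, the density $L=1+\eta\sum_sS_s$ is a mixture of at most $4d$ product densities, and $\frac12\le L\le\frac1{20}\log d+\frac32$.
\end{lemma}

{\bf Proof of Lemma \ref{lem:boxes}:}
Expanding the product gives
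\[
a_1a_2a_3=\alpha_1\alpha_2\alpha_3-\frac1q\sum_{i\in\mathbb Z_3}\alpha_ia_{i+1}-\frac1d .
\]
If the list has $r\le d$ boxes, it follows that
\[
L=\eta\sum_s\alpha_1^s\alpha_2^s\alpha_3^s+\sum_{i\in\mathbb Z_3}g_i(z_i,z_{i+1}),\qquad
g_i=\frac{1-\eta r/d}{3}-\frac\eta q\sum_s\alpha_i^sa_{i+1}^s .
\]
The last sum is $\sum_s\alpha_i^s\alpha_{i+1}^s$ minus its average as $z_{i+1}$ runs along a row, so it lies in $[-3q,3q]$. Hence $1/6\le g_i\le1/2$, which gives the bounds on $L$. Finally, $g_i=\sum_{u\in\mathcal A}1\{z_i=u\}\,g_i(u,z_{i+1})$ is a sum of $d$ nonnegative products.
\hfill$\Box$

\medskip
The next lemma says that a low degree function barely responds when one box is added. We write $E_L$ for expectation over $N$ independent draws from the density $L$.

\begin{lemma}\label{lem:onebox}
Let $L_0\ge1/2$ be a density and $0<\eta\le1/20$. Let $G$ be a degree $D$ function of the sample, with values in $L^2(\mathcal A^3)$, such that $E_{L_0}\|G\|^2\le\epsilon^2$. If
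\begin{equation}\label{eq:smallN}
N\le\frac{d^{5/2+1/(2D)}}{7000\,D^2\eta^2},
\end{equation}
then for a uniformly random box, $\big|E_S\ip{E_{L_0+\eta S}G}{S}\big|\le\epsilon/d$.
\end{lemma}

{\bf Proof of Lemma \ref{lem:onebox}:}
We have $L_0+\eta S=\frac12(1+2\eta S)+\frac12(2L_0-1)$, and $2L_0-1$ is a density. Replace each argument of $G$, independently with probability $1/2$, by a draw from $2L_0-1$. Let $H$ be the average of $G$ over this randomization. Then $H$ has degree $D$, and under the uniform density $E_1\|H\|^2\le\epsilon^2$ by Jensen's inequality. With $S_I=\prod_{k\in I}S(z^{(k)})$,
\[
E_{L_0+\eta S}G=E_1\Big[H\prod_{k=1}^N\big(1+2\eta S(z^{(k)})\big)\Big]
=\sum_{|I|\le D}(2\eta)^{|I|}E_1[HS_I].
\]
Larger sets $I$ contribute nothing, since $\ip S1=0$ and each summand of $H$ ignores some index in $I$. For the same reason, the functions $E_S[S_I\,S]$ are orthogonal under $E_1$ for distinct $I$. Their squared norms are $E\ip S{S'}^{|I|+1}$, where $S'$ comes from an independent box. By Cauchy--Schwarz, and since $ES=0$,
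\begin{equation}\label{eq:series}
\big|E_S\ip{E_{L_0+\eta S}G}{S}\big|^2\le\epsilon^2\sum_{j=1}^D\binom Nj(4\eta^2)^j\,E\ip S{S'}^{j+1}.
\end{equation}

Now $\ip S{S'}=\prod_{i=1}^3\big((B_i-q)/d\big)$ for independent $B_i\sim\mathrm{Bin}(q^2,1/q)$. The binomial moment generating function gives $Ee^{\pm(B_i-q)/\sqrt q}\le e$, and hence $E|B_i-q|^r\le6\,r!\,q^{r/2}$. Therefore
\[
E\ip S{S'}^r\le216\,(r!)^3d^{-5r/2}.
\]
For $j\le D$ we have $((j+1)!)^3/j!\le(8D^2)^j$. By (\ref{eq:smallN}), the sum in (\ref{eq:series}) is thus at most
\[
216\,d^{-5/2}\sum_{j=1}^D\big(32D^2\eta^2Nd^{-5/2}\big)^j
\le216\,d^{-5/2}\,d^{1/2}\sum_{j\ge1}217^{-j}=d^{-2}.
\]
\hfill$\Box$

\medskip
{\bf Proof of Theorem \ref{thm:lower}:}
Put $\eta=8\epsilon\le1/20$. We first turn each density $L$ of Lemma \ref{lem:boxes} into an HMM. Write its law as $\sum_jp_j\,\phi_{j1}\otimes\phi_{j2}\otimes\phi_{j3}$, with at most $4d$ terms. Identify $3d$ of the words with $\mathcal A\times\mathbb Z_3$. For $i\in\mathbb Z_3$, the state $(j,i)$ has initial probability $p_j/3$, emits $(u,i)$ with $u\sim\phi_{ji}$, and moves to $(j,i+1)$. This uses at most $12d\le m$ states. Any others are absorbing and have initial probability zero.

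A triple from this HMM is a draw from $L$, labeled by position and cyclically shifted by an independent uniform amount. Hence $\max\lambda=m^3\max L/(3d^3)\le40\log m$ for large $m$.

The matrix $T$ is a permutation. Replace $\pi$ by $(1-\tau)\pi+\tau{\bf 1}/m$ and $O$ by $(1-\tau)O+\tau I$. For all small $\tau>0$, the new $\pi$ is positive and stationary and the new $O$ is invertible, so the model is in $\mathcal F_m$. The risk of $\widetilde K$ is a polynomial in $P$, so it is at most $\epsilon^2$ at $\tau=0$ as well.

Given draws from $L$, apply random shifts and compute $\widetilde K$. Take its entries at the unshifted triples, multiply by $3d^3m^{-3/2}$, and average over the shifts. This gives an estimator $\widehat L$ of degree $D$ with
\begin{equation}\label{eq:risk}
E_L\|\widehat L-L\|^2\le9(d/m)^3\epsilon^2\le\epsilon^2\qquad\text{for every $3$-thin list.}
\end{equation}

Suppose that (\ref{eq:smallN}) holds, and draw $d$ independent random boxes. Let $\Delta=E_L\widehat L-L$ if the list is $3$-thin, and $\Delta=0$ otherwise. By (\ref{eq:risk}), $\|\Delta\|\le\epsilon$. Let $\mathcal G$ be the event that the list is $2$-thin. Let $\mathcal G_s\supset\mathcal G$ be the event that it is $2$-thin after box $s$ is removed.

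The event $\mathcal G_s$ does not depend on box $s$, and it implies that the whole list is $3$-thin. On $\mathcal G_s$, condition on the other boxes and apply Lemma \ref{lem:onebox} with $L_0=L-\eta S_s$ and $G=\widehat L-L_0$. Its hypotheses hold by Lemma \ref{lem:boxes} and (\ref{eq:risk}). Since $\Delta=E_LG-\eta S_s$, we get
\[
E_{S_s}\ip{\Delta}{S_s}\le\frac\epsilon d-\frac{\eta}{2d}=-\frac{3\epsilon}d .
\]
Summing over $s$ and using $\|\Delta\|\le\epsilon$,
\[
3\Pr(\mathcal G)\le E\Big\|\sum_s1_{\mathcal G_s}S_s\Big\|
\le E\Big\|\sum_sS_s\Big\|+\sqrt d\,\Pr(\mathcal G^c).
\]
The $S_s$ are independent with mean zero, so $E\|\sum_sS_s\|^2\le1$. By (\ref{eq:thin}), the left side tends to $3$ while the right side is at most $1+o(1)$. So (\ref{eq:smallN}) fails for large $m$, and the theorem follows from $d\ge m/13$.
\hfill$\Box$

\subsection{Proof of the upper bound}

We maximize a likelihood over a semidefinite relaxation of the tensor nuclear norm ball, of the kind used by \citet{bm} and \citet{hss}. View a tensor $X$ as an $m\times m^2$ matrix. Let $\mathcal B$ be the set of $X$ for which there are symmetric matrices $A$ and $B$ with
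\[
\begin{pmatrix}A&X\\X^\top&B\end{pmatrix}\succeq0,\qquad \tr A\le1,\qquad\tr B\le1,\qquad B_{jk,j'k'}=B_{jk',j'k}.
\]
This set is convex and contains $0$. It contains $a\otimes b\otimes c$ for unit vectors $a,b,c$: take $A=aa^\top$ and $B=(b\otimes c)(b\otimes c)^\top$. The following estimate is proved in the appendix.

\begin{lemma}\label{lem:noise}
Let $z^{(k)}$ be independent draws from a law $\bar P$, and let $\xi_k$ be independent random signs. Suppose $0\le\omega\le1$ and $\omega^2\bar P\le\nu$ pointwise. If $N\ge m^2\log m$, then $Z=\sum_{k\le N}\xi_k\omega(z^{(k)})\Phi(z^{(k)})$ satisfies
\[
E\sup_{X\in\mathcal B}\ip ZX\le Cm^{3/4}\sqrt{N\log m}.
\]
\end{lemma}

Let $\mathcal H$ be the set of powers of two in $[1,8m^3]$. Let $\mathcal C_R$ be the convex set of lists $X=(X_h)_{h\in\mathcal H}$ such that
\[
X_h\in R\sqrt h\,\mathcal B,\qquad\lambda_{X_h}\ge0,\qquad P_X\equiv\nu\sum_h\lambda_{X_h}\ \text{ has total mass }1 .
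\]
On this set $\sum_hX_h$ is the mean of $\Phi$ under $P_X$, so $\sum_h\lambda_{X_h}\le8m^3$. A \emph{layering of cost $R$} is a list $(K_h)\in\mathcal C_R$ with $\sum_hK_h=K$ such that, for each $h\ge2$, the function $\lambda_{K_h}$ takes no value in $(0,h)$.

\begin{lemma}\label{lem:layers}
Every HMM has a layering of cost $\sqrt{m\chi}$. In the square case it also has one of cost $C\sqrt{m\log^3m}$.
\end{lemma}

{\bf Proof of Lemma \ref{lem:layers}:}
Given the middle hidden state, the three words are independent, with laws in $\range(O)$. Hence $K=\sum_{j\le m}K^{(j)}$, where each $K^{(j)}$ has rank at most one and $\lambda_{K^{(j)}}\ge0$. By the isometry, these tensors have nonnegative inner products. Therefore $\sum_j\|K^{(j)}\|_F^2\le\chi$ and $\sum_j\|K^{(j)}\|_F\le\sqrt{m\chi}$. We may put all of $K$ in the layer $h=1$.

In the square case, write $\lambda=\sum_jp_j\,a_j\otimes b_j\otimes c_j$, where $p_j\le1$ and the factors are densities with values in $[0,m]$. Split each factor into $O(\log m)$ pieces according to its value, using the range $[0,m^{-2})$ and dyadic ranges above it. This writes $\lambda$ as a sum of $n=O(m\log^3m)$ nonnegative products $f$. In the square case each of these is $\lambda_X$ for some $X$ of rank at most one.

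A product involving a lowest piece is at most $1$. The nonzero values of any other product are within a factor $8$ of each other. Put $f$ in layer $1$ if $\max f\le16$. Otherwise put it in the largest layer $h$ not exceeding its least nonzero value. In both cases $f\le16h$. By Cauchy--Schwarz, the $L^2(\nu)$ norms of the products in layer $h$ add up to at most $\sum_f(16h\int f\,d\nu)^{1/2}\le4\sqrt{hn}$.
\hfill$\Box$

\medskip
The high layers have large budgets, which ordinary maximum likelihood could spend on fitting noise. We prevent this by capping the slope of the log likelihood in each layer. With $\ell=\log(1+8m^3)$, define for $Q\in[0,\infty)^{\mathcal H}$
\begin{equation}\label{eq:psi}
\psi(Q)=\min_{u\ge1}\Big[\log u-1+\frac1u+\sum_hQ_h\min\Big(\frac1u,\frac{4\ell}h\Big)\Big].
\end{equation}
As a minimum of affine functions, $\psi$ is concave. Taking $u=1+\sum_hQ_h$ shows that $\psi(Q)\le\log(1+\sum_hQ_h)$.

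\begin{lemma}\label{lem:psi}
Fix a layering and a triple $z$, and put $Q^*=(\lambda_{K_h}(z))_h$. Then $\psi(Q^*)=\log(1+\lambda(z))$. If $Q,Q'\ge Q^*/2$ both have coordinate sum at most $8m^3$, then
\[
|\psi(Q)-\psi(Q')|\le8\ell\sum_h\frac{|Q_h-Q'_h|}{h+\lambda(z)} .
\]
\end{lemma}

{\bf Proof of Lemma \ref{lem:psi}:}
Let $u$ attain the minimum in (\ref{eq:psi}) for such a $Q$. Since $\psi(Q)\le\ell$ and $\log u-1+1/u\ge0$, the sum over $h$ in (\ref{eq:psi}) is at most $\ell$. Whenever $Q_h^*>0$, we must have $1/u\le4\ell/h$. This is clear for $h=1$, and for $h\ge2$ the $h$th term would otherwise be at least $(h/2)(4\ell/h)=2\ell$.

It follows that $\lambda(z)/(2u)\le\ell$, so every slope $\min(1/u,4\ell/h)$ is at most $8\ell/(h+\lambda(z))$. Using the same $u$ for $Q'$, and then exchanging $Q$ and $Q'$, proves the inequality. For $Q=Q^*$, the bracket in (\ref{eq:psi}) equals $\log u-1+(1+\lambda(z))/u\ge\log(1+\lambda(z))$, which proves the equality.
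\hfill$\Box$

\medskip
{\bf Proof of Theorem \ref{thm:upper}:}
Take $R=\sqrt{m\bar\chi}$ in case (a) and $R=C\sqrt{m\log^3m}$ in case (b), so that a layering of cost $R$ exists. Replace each observed triple, with probability $1/2$, by a draw from $\nu$. The sample then has law $\bar P=(P+\nu)/2$. Write $Q^X(z)=(\lambda_{X_h}(z))_h$. The estimator is $\widehat P=P_{\widehat X}$, where
\[
\widehat X\in\arg\max_{X\in\mathcal C_R}\ \frac1N\sum_k\psi\big(Q^X(z^{(k)})\big).
\]
The constraints are linear or semidefinite, and polynomial in number. The bracket in (\ref{eq:psi}) has the form $\log u+c_1/u+c_2$ on each of $O(\log m)$ intervals, so $\psi$ and a supergradient are easy to compute.

Put $f_X=\psi((Q^X+Q^*)/2)-\psi(Q^*)$, a function of $z$. By concavity and optimality, the sample mean of $f_{\widehat X}$ is nonnegative. On the other hand, Lemma \ref{lem:psi} and Pinsker's inequality give, for every $X\in\mathcal C_R$,
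\[
E_{\bar P}f_X\le-KL\big(\bar P\,\big\|\,\bar P+\tfrac14(P_X-P)\big)\le-\tfrac1{32}\|P_X-P\|_1^2 .
\]
So, by symmetrization,
\[
E\|\widehat P-P\|_1^2\le\frac{64}N\,E\sup_{X\in\mathcal C_R}\sum_k\xi_kf_X(z^{(k)}).
\]

We use the contraction inequality of \citet{maurer}: if $|f_k(X)-f_k(X')|\le\|g_k(X)-g_k(X')\|_2$ for all $k,X,X'$, then $E\sup_X\sum_k\xi_kf_k(X)\le\sqrt2\,E\sup_X\sum_{k,h}\xi_{kh}g_{kh}(X)$ for independent signs $\xi_{kh}$. By Lemma \ref{lem:psi}, it applies with
\[
g_{kh}(X)=4\ell\,|\mathcal H|^{1/2}\,\omega_h(z^{(k)})\,\ip{X_h/\sqrt h}{\Phi(z^{(k)})},\qquad
\omega_h=\frac{\sqrt h}{h+\lambda}.
\]
Here $X_h/\sqrt h\in R\mathcal B$, $\omega_h\le1$ and $\omega_h^2(1+\lambda)/2\le1$. Applying Lemma \ref{lem:noise} to each layer yields
\[
E\|\widehat P-P\|_1^2\le C\ell\,|\mathcal H|^{3/2}R\,m^{3/4}\sqrt{\frac{\log m}N}\le\frac{CR\,m^{3/4}\log^3m}{\sqrt N}.
\]
This is at most $\epsilon^2/2$ for the stated $N$. Solving the program only to within $\epsilon^2/64$ adds at most $\epsilon^2/2$.
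\hfill$\Box$

\medskip
The bound $\bar\chi$ can be obtained from a much smaller sample, so the condition in Theorem \ref{thm:upper}(a) is checkable.

\begin{corollary}\label{cor:check}
Let $\widehat K$ and $\widehat K'$ be averages over two further independent samples, each of size $n\ge34m^{3/2}/\delta$, where $0<\delta<1$. Then $\bar\chi=2\ip{\widehat K}{\widehat K'}$ lies in $[\chi,3\chi]$ with probability at least $1-\delta$, and on that event Theorem \ref{thm:upper}(a) applies with this $\bar\chi$.
\end{corollary}

{\bf Proof of Corollary \ref{cor:check}:}
The inner product has mean $\chi$. Its variance is at most $2E\lambda(z)^2/n+E\ip{\Phi(z)}{\Phi(z')}^2/n^2$, for independent $z,z'\sim P$. We have $E\lambda^2\le\chi\max\lambda\le(2m)^{3/2}\chi^{3/2}$. From $2\lambda(z)\lambda(z')\le\lambda(z)^2+\lambda(z')^2$ and orthonormality,
\[
E\ip{\Phi(z)}{\Phi(z')}^2\le\int\lambda^2\|\Phi\|_F^2\,d\nu\le8m^3\chi .
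\]
The variance is thus at most $3(2m)^{3/2}\chi^2/n\le\delta\chi^2/4$, and Chebyshev's inequality applies.
\hfill$\Box$

\section{Discussion: effect of $\sigma_m$ and $\epsilon$ on the barrier}

\subsection{Known first and second moments}

Theorem \ref{thm:lower} restricts the form of the estimator, and its hard models have arbitrarily small $\sigma_m$. At small $\epsilon$, both features can be removed under a standard hardness assumption \citep{mr,hss,bb}.

\medskip\noindent
{\bf Tensor PCA conjecture.} \emph{Let $Z$ be an $n\times n\times n$ tensor of independent standard normals, and let $S=a\otimes b\otimes c$ for independent uniform $a,b,c\in\{\pm1\}^n$. For every fixed $\gamma>0$, no randomized polynomial time test distinguishes $Z$ from $n^{-3/4-\gamma}S+Z$ with advantage bounded away from zero.}

\begin{theorem}\label{thm:pca}
Fix $0<\kappa<1/2$ and $r\ge50$. For large $m$ divisible by $10$, let $\epsilon=m^{-r}$ and $N=\lceil m^{5/2-\kappa}/\epsilon^2\rceil$. There is a family of HMMs in the square case, all with $T=I$, uniform $\pi$, the same $\mu$, the same $\Sigma$, and $\sigma_m\ge\epsilon^{2/3}m^{-12}$, for which the following holds. If a polynomial time algorithm achieves $\|\widehat P-P\|_1\le\epsilon$ with probability $2/3$ from $N$ triples, throughout the family and for all large $m$, then the tensor PCA conjecture is false.
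\end{theorem}

The proof is in the appendix. In the unscaled coordinates $y=\delta_x$, the smallest singular value is $\sigma_m/m\ge m^3\cdot m/\sqrt N$. So with high probability these samples pass the singular value check in Corollary 3 of \citet{fru}. The difficulty lies entirely in $K$.

\subsection{Smaller errors}

The exponents in Theorems \ref{thm:lower} and \ref{thm:upper} agree when $\epsilon=m^{-o(1)}$, provided that $\chi=m^{o(1)}$ or that we are in the square case. We do not know whether $\chi$ can be removed for a general $U$. For $\epsilon<m^{-1/4}$, the plain average (\ref{eq:plugin}) is better than Theorem \ref{thm:upper}, and a gap remains between $m^{5/2}/\epsilon^2$ and $m^3/\epsilon^2$.

\section{Prior work and conclusion}

For bigrams there is no comparable barrier: low rank probability matrices can be learned efficiently at nearly the statistical rate \citep{hkkv,jo,ckt}. For triples, the guarantees of \citet{hsu} and \citet{ahk} depend on singular values. \citet{tang} give minimax Frobenius bounds for multi-view probability tensors under coherence conditions.

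The closest earlier work to our upper bound is \citet{bm}. They complete an $n\times n\times n$ tensor of rank $r$, with incoherent factors and random coefficients, from about $rn^{3/2}$ entries. This already suggests the exponent $5/2$, and the use of Rademacher complexity for a semidefinite norm is theirs. What we add is that nonnegativity can replace the assumptions on the factors, through Lemma \ref{lem:layers} and the capped likelihood (\ref{eq:psi}). The midpoint argument for convex likelihoods is standard \citep{vdg}.

Our lower bound uses the low degree method \citep{kwb}, developed for estimation by \citet{sw}, with degree counted by samples as in \citet{bbhls}. Its degree one case already follows from a single planted parity, in the manner of \citet{fpv}, but such a parity can be found efficiently from about $m^{3/2}$ samples. \citet{fs} locate low degree thresholds for estimating one planted hypergraph or spike, and \citet{dk} study testing for sums of many rank one tensors in Gaussian noise. Lemma \ref{lem:boxes} is what lets us fit order $m$ hidden terms, of constant total size, into an HMM with $m$ states.

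The reduction of \citet{fru} removes the vocabulary and leaves $m^3$ numbers. We have shown that averaging them is the best that a degree one method can do, up to a constant. At constant accuracy a convex program saves a further factor of about $\sqrt m$, and low degree methods can save essentially no more, although about $m^2$ triples suffice statistically.

\begin{thebibliography}{99}

\bibitem[Anandkumar et~al.(2012)]{ahk}
Anandkumar, A., Hsu, D., and Kakade, S.M. A method of moments for mixture models and hidden Markov models. \emph{COLT}, 2012.

\bibitem[Barak \& Moitra(2016)]{bm}
Barak, B. and Moitra, A. Noisy tensor completion via the sum-of-squares hierarchy. \emph{COLT}, 2016.

\bibitem[Brennan \& Bresler(2020)]{bb}
Brennan, M. and Bresler, G. Reducibility and statistical-computational gaps from secret leakage. \emph{COLT}, 2020.

\bibitem[Brennan et~al.(2021)]{bbhls}
Brennan, M., Bresler, G., Hopkins, S.B., Li, J., and Schramm, T. Statistical query algorithms and low-degree tests are almost equivalent. \emph{COLT}, 2021.

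\bibitem[Chen et~al.(2011)]{cgs}
Chen, L.H.Y., Goldstein, L., and Shao, Q.-M. \emph{Normal Approximation by Stein's Method}. Springer, 2011.

\bibitem[Chhor et~al.(2024)]{ckt}
Chhor, J., Klopp, O., and Tsybakov, A.B. Generalized multi-view model: adaptive density estimation under low-rank constraints. arXiv:2404.17209, 2024.

\bibitem[De \& Kunisky(2026)]{dk}
De, D. and Kunisky, D. Statistical-to-computational gaps in central limit theorems for high-dimensional tensors. arXiv:2611.15803, 2026.

\bibitem[Devroye \& Lugosi(2001)]{dl}
Devroye, L. and Lugosi, G. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.

\bibitem[Feldman et~al.(2015)]{fpv}
Feldman, V., Perkins, W., and Vempala, S. On the complexity of random satisfiability problems with planted solutions. \emph{STOC}, 2015.

\bibitem[Foster et~al.(2012)]{fru}
Foster, D.P., Rodu, J., and Ungar, L.H. Spectral dimensionality reduction for HMMs. arXiv:1203.6130, 2012.

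\bibitem[Fu \& Sohn(2026)]{fs}
Fu, D. and Sohn, Y. Low-degree estimation thresholds in planted hypergraphs and tensor PCA. arXiv:2605.30113, 2026.

\bibitem[Hopkins et~al.(2015)]{hss}
Hopkins, S.B., Shi, J., and Steurer, D. Tensor principal component analysis via sum-of-squares proofs. \emph{COLT}, 2015.

\bibitem[Hsu et~al.(2009)]{hsu}
Hsu, D., Kakade, S.M., and Zhang, T. A spectral algorithm for learning hidden Markov models. \emph{COLT}, 2009.

\bibitem[Huang et~al.(2016)]{hkkv}
Huang, Q., Kakade, S.M., Kong, W., and Valiant, G. Recovering structured probability matrices. arXiv:1602.06586, 2016.

\bibitem[Jain \& Orlitsky(2020)]{jo}
Jain, A. and Orlitsky, A. Linear-sample learning of low-rank distributions. \emph{NeurIPS}, 2020.

\bibitem[Kunisky et~al.(2019)]{kwb}
Kunisky, D., Wein, A.S., and Bandeira, A.S. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

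\bibitem[Lewis(1978)]{lewis}
Lewis, D.R. Finite dimensional subspaces of $L_p$. \emph{Studia Mathematica}, 63, 1978.

\bibitem[Maurer(2016)]{maurer}
Maurer, A. A vector-contraction inequality for Rademacher complexities. \emph{ALT}, 2016.

\bibitem[Montanari \& Richard(2014)]{mr}
Montanari, A. and Richard, E. A statistical model for tensor PCA. \emph{NIPS}, 2014.

\bibitem[Schramm \& Wein(2022)]{sw}
Schramm, T. and Wein, A.S. Computational barriers to estimation from low-degree polynomials. \emph{Annals of Statistics}, 50, 2022.

\bibitem[Tang et~al.(2026)]{tang}
Tang, R., Chhor, J., Klopp, O., Tsybakov, A.B., and Zhang, A.R. Optimal estimation of discrete multiview distributions under heteroskedastic multinomial sampling. arXiv:2605.24858, 2026.

\bibitem[Tropp(2015)]{tropp}
Tropp, J.A. An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning}, 8, 2015.

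\bibitem[van~de Geer(2000)]{vdg}
van de Geer, S. \emph{Empirical Processes in M-Estimation}. Cambridge University Press, 2000.

\end{thebibliography}

\newpage
\section*{APPENDIX: SUPPLEMENTAL PROOFS}

{\bf Proof of Lemma \ref{lem:weights}:}
Minimize $\log\det G_w$ over probability vectors $w\ge p/2$. By Cauchy--Binet, $\det G_w$ is a sum of log-convex functions, so the problem is convex. The partial derivative in $w_x$ is $-\|y(x)\|^2$. At a minimum, every $x$ with $w_x>p_x/2$ therefore attains $\gamma=\max_x\|y(x)\|^2$. Hence
\[
m=\sum_xw_x\|y(x)\|^2\ge\gamma\sum_x(w_x-p_x/2)=\gamma/2 .
\]
\hfill$\Box$

\medskip
{\bf Proof of Lemma \ref{lem:noise}:}
We use the matrix Bernstein inequality \citep[Theorem 6.1.1]{tropp}. Suppose $W_k$ are independent $d_1\times d_2$ matrices with mean zero and norm at most $b$, and that $\|\sum EW_kW_k^\top\|$ and $\|\sum EW_k^\top W_k\|$ are at most $V$. Then
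\[
E\Big\|\sum W_k\Big\|\le\sqrt{2V\log(d_1+d_2)}+\tfrac13b\log(d_1+d_2).
\]
Our hypothesis gives $E[\omega^2F(z)]\preceq\int F\,d\nu$ for every positive semidefinite matrix function $F$. Under $\nu$, the vectors $y_1,y_2,y_3$ are independent, each with second moment $I$.

Let $Z_i=(Z_{ijk})_{j,k}$ denote the slices of a tensor, and define the bilinear map $M(Z,Z')=\sum_iZ_i\otimes Z_i'^{\top}$. For $X\in\mathcal B$, positivity gives $\ip{Z_i}{X_i}^2\le A_{ii}\operatorname{vec}(Z_i)^\top B\operatorname{vec}(Z_i)$. By Cauchy--Schwarz and the symmetry imposed on $B$,
\[
\ip ZX^2\le\sum_{j,k,j',k'}\Big(\sum_iZ_{ijk}Z_{ij'k'}\Big)B_{jk',j'k}\le\|M(Z,Z)\| .
\]
The last step holds because the matrix in parentheses, with row $(j,k')$ and column $(j',k)$, is $M(Z,Z)$ with its columns permuted, while $B\succeq0$ has trace at most $1$. It remains to prove that $E\|M(Z,Z)\|\le CNm^{3/2}\log m$. Write $Z=\sum_k\zeta_k$, with one term for each sample.

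\emph{Diagonal terms.} After the same column permutation, $M(\zeta_k,\zeta_k)$ becomes $\omega^2\|y_1\|^2(y_2\otimes y_3)(y_2\otimes y_3)^\top$. This matrix is positive semidefinite, has norm at most $8m^3$, and has mean at most $mI$. Centering and applying Bernstein's inequality bounds the expected norm of the sum by $C(Nm+m^3\log m)\le CNm$.

\emph{Off-diagonal terms.} Let $J$ be a uniformly random subset of $\{1,\ldots,N\}$, and let $Z^J=\sum_{k\in J}\zeta_k$. The off-diagonal terms add up to $4E_JM(Z^J,Z^{J^c})$. Fix $J$, put $Z'=Z^{J^c}$, and let $\beta$ be the largest operator norm among the three $m\times m^2$ unfoldings of $Z'$. Bernstein's inequality with $V=Nm^2$ and $b=(2m)^{3/2}$ gives $E\beta\le Cm\sqrt{N\log m}$.

Now condition on $Z'$ and write $Z'(y)=\sum_i[y]_iZ'_i$, so that $\|Z'(y)\|\le\beta\|y\|$. For $k\in J$, the matrices
\[
W_k=M(\zeta_k,Z')=\xi_k\,\omega\,(y_2y_3^\top)\otimes Z'(y_1)^\top
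\]
are independent, have mean zero, and have norm at most $(2m)^{3/2}\beta$. Moreover
\[
EW_kW_k^\top\preceq mI\otimes\sum_iZ_i'^\top Z_i'\preceq m\beta^2I,
\]
and likewise $EW_k^\top W_k\preceq m\beta^2I$. Since $N\ge m^2\log m$, Bernstein's inequality bounds the conditional mean of $\|M(Z^J,Z')\|$ by $C\beta\sqrt{Nm\log m}$. Averaging over $Z'$ and $J$ finishes the proof.
\hfill$\Box$

\medskip
{\bf Proof of Theorem \ref{thm:pca}:}
Write $m=10n$. As usual in such reductions, we allow real arithmetic and Gaussian sampling.

\emph{The family.} A member is indexed by vectors $a_s,b_s,c_s\in\{\pm1\}^n$ for $s\le n$. Put $S_s=a_s\otimes b_s\otimes c_s$ and $F=\sum_sS_s$. For each $s$, take the four vectors $(\pm a_s,\pm b_s,\pm c_s)\in\mathbb R^{3n}$ whose three signs have product $+1$. The sum $G$ of the outer products of these $4n$ vectors has trace $12n^2\le m^2$. Add to the list each column of $((m^2I-G)/2)^{1/2}$ and its negative. This gives $m$ vectors $u_j$ with
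\[
\sum_ju_j=0,\qquad\sum_ju_ju_j^\top=m^2I .
\]
The added vectors cancel in $\sum_ju_j^{\otimes3}$. An entry of this tensor with one index in each of the three blocks is $4$ times the corresponding entry of $F$. All other entries vanish.

Choose $u_j'\in\mathbb R^{m-1-3n}$ so that the rows of the matrix with columns $(u_j/m,u'_j)$ form an orthonormal basis of ${\bf 1}^\perp$. These columns have length at most $1$. Fix a matrix $[\Psi\ \Psi']$ whose columns are an orthonormal basis of ${\bf 1}^\perp$, where $\Psi$ has columns $(\delta_{2i-1}-\delta_{2i})/\sqrt2$ for $i\le3n$. For a small $\rho$ chosen below, let
\[
f_j=\rho\,(\Psi u_j/m+m^{-6}\Psi'u'_j),\qquad O_{xj}=\frac{1+f_j(x)}m,\qquad T=I,\qquad\pi=\frac{\bf 1}m .
\]
Each $f_j$ sums to zero and satisfies $|f_j|\le\rho$, so this is an HMM. We have $\sum_jf_j=0$ and $\sum_jf_jf_j^\top=\rho^2(\Psi\Psi^\top+m^{-12}\Psi'\Psi'^\top)$. Hence $\mu$ and $\Sigma=OO^\top$ are the same throughout the family, and $\sigma_m=\rho^2m^{-14}$.

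Expanding $\lambda=\frac1m\sum_j(1+f_j)^{\otimes3}$ gives $|\lambda-1|\le4\rho^2$ and, pointwise,
\begin{equation}\label{eq:expand}
|\lambda-\lambda_0-\theta\,\mathcal E(F)|\le7\rho^3m^{-6}\le5\theta m^{-2},\qquad\theta=\sqrt2\,\rho^3m^{-4}.
\end{equation}
Here $\lambda_0$ collects the terms of order at most two, and is the same throughout the family. The linear map $\mathcal E$ copies each entry of $F$, with known signs, into $48$ cells of its own (six orders and eight sign patterns), and is zero elsewhere. Thus $\mathcal E/\sqrt{48}$ is an isometry.

Put $\gamma=\kappa/4$, $\beta=n^{-3/4-\gamma}/\sqrt2$ and $M=2N/m^3$. Choose $\rho$ so that $\theta\sqrt{48M}=\beta$. Then $\theta$ is of order $\epsilon m^{-1/2+\kappa/4}$, so $\epsilon m^3\le\rho^3\le\epsilon m^4$ for large $m$. This gives the stated bound on $\sigma_m$.

\emph{Simulating triples.} Let $Y$ be a tensor PCA instance, and call its spike, if there is one, $S_1$. With a fresh Gaussian tensor $Z''$, form $Y^\pm=(Y\pm Z'')/\sqrt2$. These two copies have independent standard noise. Draw $S_2,\ldots,S_n$ and put $Y'=Y^++\beta\sum_{s\ge2}S_s$. In the spiked case, $Y'$ is $\beta F$ plus standard noise.

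Add to $\mathcal E(Y')/\sqrt{48}$ standard Gaussian noise on the orthogonal complement of the range of $\mathcal E$. Multiply by $\sqrt M$, add $M\lambda_0$, and round each entry to an integer. In the spiked case, the array before rounding is Gaussian with mean $M(\lambda_0+\theta\mathcal E(F))$ and covariance $MI$. Given the spikes, we compare it in total variation with independent Poisson counts of means $M\lambda(z)$.
\begin{itemize}
\item By (\ref{eq:expand}), changing the mean to $M\lambda$ costs $O(\sqrt M\,\theta m^{-2}m^{3/2})=o(1)$.
\item Changing the variances from $M$ to $M\lambda(z)$ costs $O(m^3\rho^2)=o(1)$.
\item A rounded normal with mean and variance $t$ is within $C/\sqrt t$ of the Poisson law with mean $t$. This is the Poisson limit of the discretized normal approximation for Bernoulli sums \citep[Chapter 7]{cgs}. The total cost is $O(m^3/\sqrt M)=o(1)$.
\end{itemize}
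Treat the rounded array as counts, list the triples in random order, and keep the first $N$. If a count is negative or there are too few triples, report no spike. Since the expected Poisson total is $2N$, in the spiked case the list is within $o(1)$ of $N$ independent draws from $P$. As $N$ is polynomial in $n$, this all takes polynomial time.

\emph{The test.} Run the supposed algorithm. Read off an estimate $\widehat F$ from one copy of each entry in $(m^3\widehat P-\lambda_0)/\theta$, and clip it to $[-\sqrt n\log n,\sqrt n\log n]$. Let $X=\widehat F-\sum_{s\ge2}S_s$. Report a spike if $X\ne0$ and
\[
\ip{X}{Y^-}/\|X\|_F\ge\log n .
\]
With no spike, $Y^-$ is standard noise independent of $X$, so this happens with probability $o(1)$.

With a spike, the following all hold with probability at least $2/3-o(1)$.
\begin{itemize}
\item The algorithm succeeds. By (\ref{eq:expand}), the mean absolute error of the entries of $\widehat F$ before clipping is then $O(\epsilon/\theta+m^{-2})=O(n^{1/2-\kappa/4})$.
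\item All entries of $F$ lie in the clipping interval, by Hoeffding's inequality.
\item The Gram matrix of the unit tensors $n^{-3/2}S_s$ has norm at most $2$. Indeed, the squares of its off-diagonal entries have expected sum at most $1/n$.
\end{itemize}
The first two statements show that $\Delta=\widehat F-F$ has $\|\Delta\|_F^2=o(n^4)$. The third then gives $\sum_s\ip{\Delta}{S_s}^2=o(n^7)$, so only $o(n)$ indices have $|\ip{\Delta}{S_s}|>n^3/2$.

The estimate $\widehat F$ is computed from $Y'$ and fresh randomness alone. Hence the joint law of $(\Delta,S_1,\ldots,S_n)$ is unchanged when the spikes are permuted. It follows that, with probability at least $2/3-o(1)$, the tensor $X=S_1+\Delta$ satisfies $\ip X{S_1}\ge n^3/2$ and $\|X\|_F\le n^2$. Given such $X$ and $S_1$, the test statistic is normal with variance $1$ and mean at least $\beta n/2\ge cn^{1/8}$. The test therefore has advantage at least $2/3-o(1)$.
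\hfill$\Box$

\end{document}
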